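\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bM}{\mathbf M}
\newcommand{\bLa}{\mathbf\Lambda}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Coalescence of nonlinear filters]{Coalescence of Nonlinear Filters with L\'evy Noises: a Sharp Lower Bound, a Criterion and Counterexamples}
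\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35, 60H15, 60G51.}
\thanks{{\it Keywords:} The Kushner-Stratonovich equation, backward uniqueness, conditional stability, infinite activity.}

\begin{abstract}
We ask how far uniqueness for the Kushner-Stratonovich equation can be strengthened to backward uniqueness. The signal is a well-posed diffusion, observed in independent Brownian and jump noises through bounded time-independent sensors. Suppose that the signal is uniformly elliptic and that the Brownian sensor is $C^k$ and satisfies a two-point rank condition on a compact set. If two priors differ by a small $\eps$ on that set, and their densities with respect to their mean are bounded in $C^k$, then with high probability the filters are at distance at least $\exp(-C\eps^{-1/k}\log(1/\eps))$ at a given time. An example shows that this order is optimal. For possibly degenerate signals and sensors that locally separate pairs of points, we characterize coalescence of two filters by collisions of two independent copies of the signal. For analytic Brownian sensors without jumps, this separation condition is necessary. In dimension at least two, a smooth pure jump observation of finite activity always allows coalescence for some uniformly elliptic signal, whereas infinite activity can exclude it.
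\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$. Let $X$ be a diffusion in $\mR^n$ which is seen only through an observation with a Brownian part and a jump part. The filter $\pi_t$ is the conditional law of $X_t$ given the observation up to time $t$. It solves the Kushner-Stratonovich equation, and its unnormalized version solves the Zakai equation.

Uniqueness for these equations says that the prior and the observation determine the filter. It has been studied by filtered martingale problems in \cite{ko}, and by an evolution equation for two copies of the signal in \cite{lh}. Qiao \cite{q1} carried the second method over to observations with jumps, for signal coefficients that are merely continuous; see \cite{q2,cp} for later work. The natural strengthening is two-sided. Do two filters $\pi^1,\pi^2$ with different priors and the same observation remain different, and by how much?

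Two lines of work bear on this question. One is backward uniqueness for parabolic equations, which depends on regularity in time. After the counterexamples of Pli\'s \cite{pl} and Miller \cite{mi}, Del Santo-Prizzi \cite{dp} identified the Osgood condition as the sharp one, and stability estimates under it are given in \cite{cdp}. For stochastic parabolic equations, Brze\'zniak-Neklyudov \cite{bn} and L\"u \cite{lu} assume that the principal part is differentiable in time; see also \cite{br}. The coefficients in \cite{q1} have no such regularity. The other line is filter stability, which mainly seeks upper bounds for $\pi^1_t-\pi^2_t$ as $t\to\infty$. Atar-Zeitouni \cite{az} also limit the rate of forgetting for finite chains, and van Handel \cite{vh} studies when the law of the whole observation determines the prior. Neither result excludes $\pi^1_T=\pi^2_T$ for a diffusion.

We study the question in the model of \cite{q1}, with a well-posed signal and time-independent sensors. If $h:\mR^n\to\mR^m$ is the Brownian sensor, the relevant object is the map $S_h(x,x')=h(x)+h(x')$. The results are the following.

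(1) Let the signal be uniformly elliptic, and let $S_h$ be $C^k$ and have rank $2n$ on a compact set. Suppose that the priors obey a $C^k$ bound and differ by a small $\eps$ on that set. Then the filters at time $T$ differ by at least $\exp(-C\eps^{-1/k}\log(1/\eps))$ with high probability (Theorem \ref{lower}). No modulus of continuity of the signal coefficients enters the constant. The order is attained (Theorem \ref{sharp}). Without observation, even Brownian motion allows the much smaller distance $\exp(-c\eps^{-2/k})$.

(2) If $S_h$ is locally injective off the diagonal, the filters coalesce exactly when two suitably started independent copies of the signal collide almost surely (Theorem \ref{crit}). Suitable jumps of infinite activity can take the place of $h$.

(3) These conditions cannot be dropped. For analytic $h$ and no jumps, local injectivity is necessary for the criterion to hold for all signals (Theorem \ref{nec}). This forces $m\ge2n$, and even $m\ge 3n-2$ for infinitely many $n$, while $m=3n-1$ is achievable. For $n\ge2$, every smooth pure jump observation of finite activity allows coalescence, with probability as close to one as we wish, for some uniformly elliptic signal (Theorem \ref{finite}).

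Several ideas are borrowed. The doubling of the signal comes from \cite{lh,q1}; we use its antisymmetric part. Combining Jackson's theorem with moments is familiar from Gaussian deconvolution \cite{wy}, and applying Remez's inequality along rays goes back to \cite{bg}. The exchange of paths at a collision is due to Karlin-McGregor \cite{km}. Other borrowings are indicated where they occur.

Section \ref{pre} describes the model. The lower bound and its optimality are proved in Section \ref{seclower}, and the criterion in Section \ref{seccrit}. Section \ref{secex} contains the counterexamples.

\section{Preliminary}\label{pre}

\subsection{Notation and terminology}
For a finite signed measure $\mu$, put $\mu(F)=\int F\dif\mu$ and $\|\mu\|_{TV}=|\mu|(1)$. Let $\|\mu\|_{BL}$ be the supremum of $\mu(F)$ over $1$-Lipschitz $F$ with $|F|\le1$. The norm $\|r\|_{C^k}$ is the largest sup norm of a derivative of $r$ of order at most $k$, and $C_b^\infty$ consists of the functions for which all these norms are finite. Bold letters, such as $\bx=(x,x')$, denote pairs of points or pairs of paths.

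\subsection{A nonlinear filtering problem}
The signal solves
$$
\dif X_t=b_1(t,X_t)\dif t+\sigma_1(t,X_t)\dif B_t
$$
and has generator $\cL_t$. We observe $\tilde W_t=W_t+\int_0^th(X_s)\dif s\in\mR^m$ and a random measure $N$ with compensator $\lambda(X_t,u)\dif t\,\nu(\dif u)$. Here $\nu$ is a $\sigma$-finite measure on a standard Borel space $\mU_0$, possibly zero. Given $X$, the process $W$ is a Brownian motion and $N$ is an independent Poisson measure. In the notation of \cite{q1}, $h=\sigma_2^{-1}b_2$. The following assumptions are always in force.

\medskip
{\bf Assumption 1.} The functions $b_1,\sigma_1$ are Borel and continuous in $x$, and $|b_1|^2+\|\sigma_1\|^2\le L_1(1+|x|)^2$. The martingale problem for $\cL_t$ has exactly one solution $Q_{s,z}$ from each $(s,z)$. The function $h$ is bounded and Borel.

\medskip
{\bf Assumption 2.} The function $\lambda$ is measurable and $0<l\le L(u)<\lambda(x,u)<1$, where $l$ is a constant and $\int_{\mU_0}(1-L)^2\dif\nu<\infty$.
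\medskip

The signal is {\it uniformly elliptic} if $\sigma_1\sigma_1^T\ge\kappa I$ for some $\kappa>0$.

\begin{remark}
Well-posedness is automatic for a uniformly elliptic signal with jointly continuous $\sigma_1$ \cite{sv}. It is not listed among the hypotheses of \cite{q1}, but the uniqueness theorems there need it too. For $n=1$, $b_1=2\sqrt{|x|}$, $\sigma_1=0$, $h=0$ and $\nu=0$, both $\delta_0$ and $\delta_{t^2}$ solve the filtering equations.
\end{remark}

Let $\tP$ be the reference law, under which $\tilde W$ is a Brownian motion and $N$ is an independent Poisson measure with intensity $\dif t\,\nu(\dif u)$. Let $\tilde N$ be its compensated measure. For a continuous path $x$, let $\Lambda_t(x)>0$ be the stochastic exponential of
$$
\int_0^th(x_s)\cdot\dif\tilde W_s+\int_0^t\!\!\int_{\mU_0}(\lambda(x_s,u)-1)\tilde N(\dif s,\dif u).
$$
Given a prior $\pi_0$, put $Q_{\pi_0}=\int Q_{0,z}\,\pi_0(\dif z)$ and
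\begin{equation}\label{ksf}
\mu_t(F)=\int F(x_t)\Lambda_t(x)Q_{\pi_0}(\dif x),\qquad \pi_t=\mu_t/\mu_t(1).
\end{equation}
This is the Kallianpur-Striebel formula. The process $\mu$ solves the Zakai equation, and the filter $\pi$ solves the Kushner-Stratonovich equation
\begin{align*}
\dif\pi_t(F)={}&\pi_t(\cL_tF)\dif t+\big(\pi_t(Fh)-\pi_t(F)\pi_t(h)\big)\cdot\big(\dif\tilde W_t-\pi_t(h)\dif t\big)\\
&+\int_{\mU_0}\Big(\frac{\pi_{t-}(F\lambda_u)}{\pi_{t-}(\lambda_u)}-\pi_{t-}(F)\Big)\big(N(\dif t,\dif u)-\pi_{t-}(\lambda_u)\dif t\,\nu(\dif u)\big),
\end{align*}
where $\lambda_u=\lambda(\cdot,u)$. We use only (\ref{ksf}).

For real $p$ we have $|\lambda^p-1-p(\lambda-1)|\le C_{p,l}(1-L)^2$. The exponential formula therefore gives
\begin{equation}\label{mom}
\sup_x\tE\,\Lambda_T(x)^p<\infty .
\end{equation}
By Jensen's inequality, $\mu_T(1)$ also has bounded moments of every real order. The true law of the observation is $\mu_T(1)\tP$. It has the same null sets as $\tP$ and gives an event $E$ probability at most $C\tP(E)^{1/2}$. So we state all results under $\tP$.

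\subsection{Two copies of the signal}
Fix priors $\pi^1_0,\pi^2_0$, and write $Q^i=Q_{\pi_0^i}$ and $Q=(Q^1+Q^2)/2$. We take a version of $\Lambda$ under $Q\otimes\tP$ which is jointly measurable and c\`adl\`ag. Put $\bQ_{s,\bz}=Q_{s,z}\otimes Q_{s,z'}$ and
$$
\rho_t=\mu^1_t\otimes\mu^2_t-\mu^2_t\otimes\mu^1_t,\qquad \bM=\int\bQ_{0,\bz}\,\rho_0(\dif\bz),\qquad\bLa(\bx)=\Lambda_T(x)\Lambda_T(x').
$$
Then $\pi^1_t=\pi^2_t$ if and only if $\rho_t=0$, and
\begin{equation}\label{rho}
\rho_T(\Phi)=\int\Phi(\bx_T)\bLa(\bx)\bM(\dif\bx).
\end{equation}

\begin{lemma}\label{flow}
For almost every observation the following holds for all $t\le T$. Up to $Q$-null sets, $\Lambda_t(x)$ is a function of $x|_{[0,t]}$ and $\Lambda_T(x)/\Lambda_t(x)$ is a positive function $G_t$ of $x|_{[t,T]}$. Moreover, $\pi^1_t=\pi^2_t$ implies $\pi^1_T=\pi^2_T$.
\end{lemma}
\begin{proof}
For rational $t$ the first assertion follows from Fubini's theorem. For other $t$ take one-sided limits, noting that $\Lambda$ jumps only at atoms $(t,u)$ of $N$, by the factor $\lambda(x_t,u)$. With the observation fixed, the Markov property gives
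$$
\mu^i_T(F)=\iint F(x_T)G_t(x)Q_{t,z}(\dif x)\mu^i_t(\dif z),\qquad i=1,2.
$$
Hence proportional measures remain proportional.
\end{proof}

Thus $A:=\{\pi^1_T=\pi^2_T\}$ is almost surely the event that the filters meet at some time in $[0,T]$. We call it {\it coalescence}.

\section{A sharp lower bound for the Kushner-Stratonovich equation}\label{seclower}

This section bounds the distance between two filters from below and shows that the order of the bound is attained. Write
$$
\pi^1_0=(1+r)\bar\pi,\qquad\pi^2_0=(1-r)\bar\pi,\qquad\bar\pi=(\pi^1_0+\pi^2_0)/2 .
$$
Then $\rho_0=\varrho\,\bar\pi\otimes\bar\pi$ with $\varrho(x,x')=2(r(x)-r(x'))$. Also $\bM=\varrho(\bx_0)\bQ$ with $\bQ=Q\otimes Q$.

\begin{theorem}\label{lower}
Let the signal be uniformly elliptic, and let $h$ be of class $C^k$ for an integer $k\ge1$. Let $\cK\subset\mR^{2n}$ be a compact set on which $DS_h=(Dh(x),Dh(x'))$ has rank $2n$. For every $M>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. If $\|r\|_{C^k}\le M$ and $\eps:=|\rho_0|(\cK)>0$, then
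\begin{equation}\label{main}
\tP\Big\{\|\pi^1_T-\pi^2_T\|_{BL}\ge\exp\Big(-C\eps^{-1/k}\log\frac4\eps\Big)\Big\}\ge1-\gamma .
\end{equation}
The constant does not depend on $\bar\pi$ or $r$, and it depends on $b_1,\sigma_1$ only through $\kappa$ and $L_1$.
\end{theorem}

\begin{remark}
We always have $\eps\le2$ and $\eps\le2\|\pi^1_0-\pi^2_0\|_{TV}$. Suppose that the rank condition holds whenever $x\ne x'$, and fix a nonatomic $\bar\pi$ with compact support. Choose $\delta$ so that balls of radius $\delta$ have mass at most $1/4$, and let $\cK$ consist of the pairs in the support at distance at least $\delta$. Comparing $r(x)$ and $r(x')$ through a third point at distance at least $\delta$ from both gives $\|\pi^1_0-\pi^2_0\|_{TV}\le4\eps$. In this case $\eps$ is comparable to the total variation distance of the priors.
\end{remark}

\begin{proof}[Proof of Theorem \ref{lower}]
We write $\rho_T(\Phi)$ as a Laplace transform evaluated at a Gaussian vector of small dimension, and show that one of its Taylor coefficients is not too small. Put
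$$
d=\lceil C_0\eps^{-1/k}\rceil,\qquad\eta=d^{-k},\qquad J=\lceil d^{1/4}\rceil .
$$
The constant $C_0$ is chosen last, so that $d$ is large and $\eta/\eps$ is small. The constants $c,C,C_1$ below do not depend on $C_0$, $d$ or $\eps$.

{\bf Step 1.} {\it Localization.} For $\bz\in\cK$ choose a left inverse $\Theta$ of $DS_h(\bz)$, and put $\Psi=\Theta(S_h-S_h(\bz))$. Write $B_a$ for the closed ball of radius $a$ about $\bz$. Choose $\delta>0$ with $\|D\Psi-I\|\le1/10$ on $B_{8\delta}$. Then $\Psi$ is a $C^k$ diffeomorphism there, and it multiplies distances by factors in $[0.9,1.1]$. Fix $R\ge1$ with $|\Psi|\le R$ on $\mR^{2n}$.

Finitely many of the balls $B_{\delta/2}$ cover $\cK$. We work with one for which $|\rho_0|(B_{\delta/2})\ge c\eps$. Let $E_1$ and $E_2$ be the sets of paths that stay in $B_\delta$ and in $B_{6\delta}$, respectively.

Put $f=\delta^2-|\bx-\bz|^2$. On $B_\delta$, the generator of the pair applied to $f^2$ is at least $4\kappa(\delta^2-f)-Cf\ge-C'f^2$. So $e^{C't}f(\bx_t)^2$, stopped at $\partial B_\delta$, is a submartingale. Hence $\bQ_{0,\by}(E_1)\ge c$ for $\by\in B_{\delta/2}$. By the Cauchy-Schwarz inequality,
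\begin{equation}\label{stay}
\int_{E_1}\varrho(\bx_0)^2\dif\bQ\ge c\eps^2 .
\end{equation}

{\bf Step 2.} {\it A polynomial test function.} Let $I_0=[0,\eta^2T]$, and divide $[0,T]$ into equal intervals $I_1,\dots,I_J$. Let $\Psi_j$ be the average of $\Psi(\bx_t)$ over $I_j$.

Multiplying $\varrho\circ\Psi^{-1}$ by a cutoff gives a function $\tilde\varrho$ with $\|\tilde\varrho\|_{C^k}\le C$ and $\tilde\varrho\circ\Psi=\varrho$ on $B_{7\delta}$. By Jackson's theorem, some polynomial $p$ of degree at most $d$ satisfies $|p-\tilde\varrho|\le C\eta$ on $\{|\by|\le R\}$.

Let $q(\by)$ be the probability that a binomial variable with parameters $\ell$ and $|\by|^2/R^2$ is at most $6\ell\delta^2/R^2$. It is a polynomial of degree at most $2\ell$, with values in $[0,1]$ for $|\by|\le R$. For $\ell=\lceil C\log d\rceil$, Hoeffding's inequality gives
$$
q(\by)\ge1-\eta^2\quad(|\by|\le2\delta),\qquad q(\by)\le\eta^2\quad(3\delta\le|\by|\le R).
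$$
Fix a Lipschitz function $\Phi$ with $1_{B_\delta}\le\Phi\le1_{B_{2\delta}}$, and put
$$
w=p(\Psi_0)\prod_{j=1}^Jq(\Psi_j),\qquad v=\Phi(\bx_T)\prod_{j=1}^Jq(\Psi_j)\in[0,1].
$$
The degree of $w$ is at most $d+2\ell J\le2d$. We claim that
\begin{equation}\label{point}
\varrho(\bx_0)\Phi(\bx_T)w\ge\tfrac14\varrho(\bx_0)^21_{E_1}-\mathcal R,\qquad\mathcal R\ge0,\quad\int\mathcal R\,\dif\bQ\le C\eta^2 .
\end{equation}

Take a smooth compactly supported map $\chi$ equal to the identity on $B_{7\delta}$. Let $o_j$ be the diameter of $\{\chi(\bx_t):t\in I_j\}$. Under $\bQ$, the process $\chi(\bx_t)$ is an It\^o process with bounded coefficients, so $\int o_j^{2a}\dif\bQ\le C_a|I_j|^a$. Taking $a=1$ and $a=8k+1$ gives
\begin{equation}\label{osc}
\int o_0^2\,\dif\bQ\le C\eta^2,\qquad\bQ\Big\{\max_{j\ge1}o_j\ge\delta\Big\}\le CJ^{-8k}\le C\eta^2 .
\end{equation}

On $E_2$ the error $e=p(\Psi_0)-\varrho(\bx_0)$ satisfies $|e|\le C(\eta+o_0)$, and
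$$
\varrho(\bx_0)p(\Psi_0)v\ge\tfrac12\varrho(\bx_0)^2v-\tfrac12e^2 .
$$
On $E_1\subset E_2$ we have $v\ge(1-\eta^2)^J\ge1/2$.

Off $E_2$, the left side of (\ref{point}) is at least $-Cv$. If $v>0$, the path ends in $B_{2\delta}$, so it meets $\partial B_{6\delta}$ at some time $t\in I_j$ with $j\ge1$. If moreover $o_j<\delta$, then by continuity it stays within $\delta$ of $\bx_t$ throughout $I_j$. In that case $|\Psi_j|\ge5.4\delta-1.1\delta>3\delta$, and $v\le\eta^2$. Together with (\ref{osc}), this proves (\ref{point}).

{\bf Step 3.} {\it Reduction to finitely many Gaussian variables.} Consider the subspace of $L^2([0,T];\mR^m)$ spanned by the constant vectors multiplied by $1_{I_0},\dots,1_{I_J}$. Let $f_1,\dots,f_{n_0}$ be an orthonormal basis of it, so that $n_0\le Cd^{1/4}$. Put
$$
y_i=\int_0^Tf_i\cdot\dif\tilde W,\qquad\zeta_i(\bx)=\int_0^Tf_i(t)\cdot S_h(\bx_t)\dif t .
$$
Then $y$ is standard Gaussian and $|\zeta|\le C$. Moreover $\bLa=e^{y\cdot\zeta}\,\Xi$, where $\Xi$ depends only on $\bx$, on $N$ and on the part of $\tilde W$ orthogonal to $y$. By (\ref{mom}) and H\"older's inequality, $\tE(\Xi+\Xi^{-1})\le C$ uniformly in $\bx$.

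Let $\fm$ be the image of $\varrho(\bx_0)\Phi(\bx_T)\Xi\,\bQ$ under $\zeta$. This random signed measure is independent of $y$, and (\ref{rho}) reads
$$
\rho_T(\Phi)=\int e^{y\cdot\zeta}\fm(\dif\zeta).
$$
Each $\Psi_j$ is affine in $\zeta$, so $w$ is a polynomial in $\zeta$.

For $f\ge0$, Jensen's inequality gives $\tE(\int f\Xi\,\dif\bQ)^{-1}\le C/\int f\dif\bQ$. We apply this to the first term in (\ref{point}), use (\ref{stay}), and then use Markov's inequality. With probability at least $1-\gamma/4$,
\begin{equation}\label{good}
\|\fm\|_{TV}\le C,\qquad\int w\,\dif\fm\ge c\eps^2-C\eta^2\ge\eta^2 .
\end{equation}
We now condition on a measure $\fm$ satisfying (\ref{good}).

{\bf Step 4.} {\it A Taylor coefficient.} By the inequalities of Bernstein and Cauchy, a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has coefficients bounded by $3^D$. Apply this in each variable on a fixed cube. The absolute values of the coefficients of $p$ then sum to at most $C^d$, and those of $q$ to at most $C^\ell$. For each component of $\Psi_j$, as a function of $\zeta$, this sum is at most $C\sqrt{n_0}/\eta\le d^C$. The sum is submultiplicative, so for $w$ it is at most $d^{Cd}$.

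By (\ref{good}), some monomial of degree $j\le2d$ has $\fm$-integral at least $d^{-Cd}$ in absolute value. The polarization inequality then gives a unit vector $\xi$ with
$$
\frac1{j!}\Big|\int(\xi\cdot\zeta)^j\fm(\dif\zeta)\Big|\ge j^{-j}d^{-Cd}\ge d^{-C_1d},
$$
where we take $C_1$ to be a positive integer. Let $D=4C_1d$, and let $P$ be the Taylor polynomial of degree $D$ of $y\mapsto\int e^{y\cdot\zeta}\dif\fm$ at the origin. The coefficient bound for $s\mapsto P(s\xi)$ gives $\sup_{|y|\le1}|P|\ge3^{-D}D^{-D/4}$.

By Lemma \ref{ball} below, with conditional probability at least $1-\gamma/2$,
$$
|y|\le CD^{1/8},\qquad|P(y)|\ge(c/n_0)^DD^{-D/4}\ge c^DD^{-D/2}.
$$
For such $y$, the Taylor remainder is at most
$$
C\,\frac{(C|y|)^{D+1}e^{C|y|}}{(D+1)!}\le C^DD^{-7D/8}.
$$
Hence $|\rho_T(\Phi)|\ge D^{-D}$ when $C_0$ is large.

Finally, $|\rho_T(\Phi)|\le C\mu^1_T(1)\mu^2_T(1)\|\pi^1_T-\pi^2_T\|_{BL}$, and $\mu^1_T(1)\mu^2_T(1)\le C$ with probability at least $1-\gamma/4$. Once $C_0$ is fixed, $D$ is of order $\eps^{-1/k}$, and (\ref{main}) follows.
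\end{proof}

\begin{lemma}\label{ball}
Let $P$ be a polynomial of degree at most $D$ on $\mR^{n_0}$, let $y$ be standard Gaussian, and let $0<\gamma<1$. With probability at least $1-2\gamma$,
$$
|y|\le\sqrt{n_0/\gamma}\qquad\text{and}\qquad|P(y)|\ge\Big(\frac{\gamma^2}{100n_0}\Big)^D\sup_{|y_0|\le1}|P(y_0)|.
$$
\end{lemma}
\begin{proof}
The first inequality fails with probability at most $\gamma$. Let $y_0$ attain the supremum, and write $y=y_0+s\xi$ with $s>0$ and $|\xi|=1$. Given $\xi$, the density $f$ of $s$ is proportional to $s^{n_0-1}e^{-s^2/2-s\,y_0\cdot\xi}$. Thus $(\log f)'\ge-(s+1)$, and integrating over $[s,s+1/(s+2)]$ gives $f(s)\le e(s+2)$.

Put $R_0=1+\sqrt{n_0/\gamma}$ and $t=\gamma^2/(100n_0)$. Along the ray, Remez's inequality states that $\sup_{[0,R_0]}|P|\le(4R_0/|E|)^D\sup_E|P|$ for $E\subset[0,R_0]$. So the set of $s\le R_0$ with $|P(y_0+s\xi)|<t^D|P(y_0)|$ has length at most $4R_0t$. Its conditional probability is at most $4eR_0(R_0+2)t\le\gamma$.
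\end{proof}

Neither the power of $\eps$ nor the logarithm in (\ref{main}) can be improved.

\begin{theorem}\label{sharp}
Let $X$ be a Brownian motion in $\mR^n$, and take
$$
\nu=0,\qquad h=(\cos x_i,\sin x_i)_{i\le n},\qquad\cK=[0,1]^n\times[2,3]^n .
$$
Let $\bar\pi$ be standard Gaussian and $r=K^{-k}\sin(Kx_1)$, $K\ge1$. The hypotheses of Theorem \ref{lower} hold with $M=1$. For large $K$ we have $\eps\asymp K^{-k}$ and
$$
\tE\|\pi^1_T-\pi^2_T\|_{TV}\le\exp\Big(-c\,\eps^{-1/k}\log\frac4\eps\Big).
$$
\end{theorem}
\begin{proof}
We have $|\det DS_h|=\prod_i|\sin(x_i'-x_i)|>0$ on $\cK$. By periodic averaging, $K^k\eps$ has a positive limit. The filters factorize over the coordinates and differ only in the first factor, so we may take $n=1$.

Let $\varphi_t$ be the centered Gaussian density with variance $t$, and let $\beta$ be a Brownian bridge on $[0,T]$. The density of $\mu^1_T-\mu^2_T$ at $z$ is
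$$
2K^{-k}\operatorname{Im}\int_{\mR}e^{iKx}\varphi_1(x)\varphi_T(z-x)H(x,z)\dif x,
$$
where
$$
H(x,z)=\mathbb E^\beta\exp\Big\{\int_0^Th\big((1-t/T)x+tz/T+\beta_t\big)\cdot\dif\tilde W_t-\frac T2\Big\}.
$$
As a function with values in $L^2(\tP)$, $H$ is entire in $x$. Since $|\operatorname{Re}h(a+ib)|=\cosh b$, its norm is at most $\exp(T\cosh^2R)$ for $|\operatorname{Im}x|\le R$. Move the contour to $\mR+iR$ with $R=\frac12\log K$, and integrate in $z$. This gives
$$
\big(\tE\|\mu^1_T-\mu^2_T\|_{TV}^2\big)^{1/2}\le2e^{-KR+CR^2+T\cosh^2R}\le e^{-\frac12K\log K+CK}.
$$
Now use $\|\pi^1_T-\pi^2_T\|_{TV}\le2\|\mu^1_T-\mu^2_T\|_{TV}/\mu^1_T(1)$ and $\tE\mu^1_T(1)^{-2}\le C$.
\end{proof}

Without observation, the two laws of $X_T$ in this example differ by at most $2\exp\{-K^2T/(2+2T)\}$, because $X_0$ given $X_T$ has variance $T/(1+T)$ under $\bar\pi$. So the filters retain far more of the priors than the heat flow does.

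\section{A coalescence criterion for the Kushner-Stratonovich equation}\label{seccrit}

We now drop the ellipticity and all regularity of the priors and sensors. We first say which functions are seen through the jumps.

\begin{definition}
A bounded Borel function $g$ is a jump sensor if there are a measurable $\theta:\mU_0\to(0,\infty)$ and measurable sets $U_j$ with $j\le\nu(U_j)<\infty$ such that
$$
\lim_{j\to\infty}\sup_{u\in U_j}\Big(\theta(u)+\Big\|\frac{1-\lambda(\cdot,u)}{\theta(u)}-g\Big\|_\infty\Big)=0 .
$$
\end{definition}

Let $\mathcal H$ consist of the components of $h$ and of any countable family of jump sensors. Put $S(x,x')=(g(x)+g(x'))_{g\in\mathcal H}$. Let $O\subset\mR^{2n}$ be the open set of points having a neighborhood on which $S$ is injective. The sensors {\it locally separate pairs} if $O=\{x\ne x'\}$.

\begin{theorem}\label{crit}
(i) Suppose that the sensors locally separate pairs. Then $\tP(A)=1$ if
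\begin{equation}\label{coll}
\bQ_{0,\bz}\{x_t=x'_t\text{ for some }t\le T\}=1\quad\text{for $|\rho_0|$-almost every }\bz,
\end{equation}
and $\tP(A)=0$ otherwise.

(ii) If $\pi^1_0\ne\pi^2_0$, then $\tP(A)=0$ in each of the following cases:

(a) the sensors locally separate pairs, and $b_1,\sigma_1$ are Lipschitz in $x$ uniformly in $t$;

(b) the signal is uniformly elliptic, and for every $x$ there is an $x'$ with $(x,x')\in O$.
\end{theorem}

\begin{proof}
Let $E_s$ be the set of paths that stay in $O$ during $[s,T]$, and let $O_s=\{\bz:\bQ_{s,\bz}(E_s)>0\}$.

{\bf Claim:} almost surely on $A$, $|\rho_s|(O_s)=0$ for every rational $s\in[0,T)$.

We first deduce the theorem from the claim.

(i) If (\ref{coll}) fails, then $|\rho_0|(O_0)>0$, so $\tP(A)=0$. Suppose that (\ref{coll}) holds. Under Assumption 1, $Q_{s,z}$ is weakly continuous in $(s,z)$ \cite[Section 11.1]{sv}, so the pair is a strong Markov process. Exchanging the two paths after their first collision therefore preserves each $\bQ_{0,\bz}$, and hence $\bM$ and $|\bM|$. It also preserves $\bLa$ almost surely, since $\bLa$ involves only the unordered pairs $\{x_t,x'_t\}$. It exchanges the endpoints $|\bM|$-almost everywhere. By (\ref{rho}), $\rho_T$ is symmetric. As it is also antisymmetric, it vanishes.

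(ii)(a) The measure $\rho_0$ is nonzero and does not charge the diagonal. Solutions from $z\ne z'$ driven by the same Brownian motion never meet \cite[Section 4.5]{ku}. So the open set of non-colliding pairs of paths meets $\operatorname{supp}Q_{0,z}\times\operatorname{supp}Q_{0,z'}$. It therefore has positive $\bQ_{0,\bz}$-measure, and (\ref{coll}) fails.

(ii)(b) A uniformly elliptic diffusion stays in any tube about a continuous path from its starting point with positive probability \cite[Section I.8]{ba}. Hence $O_s=O$, and $\bar\pi_s=(\pi^1_s+\pi^2_s)/2$ has full support for $s>0$. Write $\pi^1_s=(1+r_s)\bar\pi_s$. On $A$, the claim gives $r_s(x)=r_s(x')$ for $\bar\pi_s\otimes\bar\pi_s$-almost every $(x,x')\in O$. Thus $r_s$ is almost everywhere constant near each point. By connectedness and full support it is almost everywhere constant, and the constant is $0$. So $\pi^1_s=\pi^2_s$ on $A$ for all rational $s\in(0,T)$. Since $\pi^i_s\to\pi^i_0$ weakly in probability as $s\downarrow0$, we get $\tP(A)=0$.

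\medskip
It remains to prove the claim. For a bounded Borel function $f$ of a pair of paths, put $Z(f)=\int f\bLa\,\dif\bM$. Then $\tE|Z(f)|\le C\|f\|_\infty$. Let $\mathcal V$ be the space of those $f$ for which $Z(f)=0$ almost surely on $A$. By (\ref{rho}), it contains every bounded function of $\bx_T$. We show that it is stable under multiplication by
$$
\xi_{g,I}(\bx)=\int_I\big(g(x_t)+g(x'_t)\big)\dif t,
$$
for $g\in\mathcal H$ and intervals $I\subset[0,T]$. Fix $f\in\mathcal V$ and write $\xi=\xi_{g,I}$.

{\bf Step 1.} {\it Brownian sensors.} Let $g=h^i$. In this case the assertion is an instance of the locality of the Malliavin derivative \cite{nu}; here is a direct argument. Let $T_a$ add $a\int_0^\cdot1_I\,\dif t$ to $\tilde W^i$. For $|a|\le1$, the densities of the images of $\tP$ are bounded in $L^2$. Approximating $1_A$ by bounded functionals continuous in $\tilde W$, we get $\tP(A\setminus T_a^{-1}A)\to0$ as $a\to0$. Since $Z(f)\circ T_a=Z(fe^{a\xi})$, we have
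$$
Z\big(f(e^{a\xi}-1)/a\big)=0\quad\text{almost surely on }A\cap T_a^{-1}A .
$$
Letting $a\to0$ gives $f\xi\in\mathcal V$.

{\bf Step 2.} {\it Jump sensors.} Independently of the observation and of each other, choose $t$ uniformly in $I$ and $u_j$ with law $\nu|_{U_j}/\nu(U_j)$. Let $T_j$ add the atom $(t,u_j)$ to $N$. By the Mecke formula \cite[Theorem 4.1]{lp}, the new observation has density
$$
\frac{N(I\times U_j)}{|I|\,\nu(U_j)}
$$
with respect to $\tP$. These densities are bounded in $L^2$.

An event that depends only on $\tilde W$ and on the atoms with marks in a set $U$ of finite measure is changed by $T_j$ with probability at most $\nu(U)/j$. Such events approximate $A$. Hence the probability of $A\setminus T_j^{-1}A$ tends to $0$. This is where infinite activity is used.

Adding the atom multiplies $\bLa$ by $\lambda(x_t,u_j)\lambda(x'_t,u_j)$. Therefore
$$
Z\Big(f\,\frac{1-\lambda(x_t,u_j)\lambda(x'_t,u_j)}{\theta(u_j)}\Big)=0\quad\text{almost surely on }A\cap T_j^{-1}A .
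$$
The fraction converges uniformly to $g(x_t)+g(x'_t)$. So $Z(f\cdot(g(x_t)+g(x'_t)))=0$ almost surely on $A$, for almost every $t\in I$. Integrating in $t$ gives $f\xi\in\mathcal V$.

{\bf Step 3.} {\it Reconstruction of the paths.} Let $\mathscr G$ be generated by $\bx_T$ and the $\xi_{g,I}$ with rational intervals $I$. By Steps 1 and 2, $\mathcal V$ contains a countable multiplicative class that includes $1$ and generates $\mathscr G$. By the monotone class theorem, almost surely on $A$ the finite signed measure $\bLa\bM$ vanishes on $\mathscr G$.

Fix a rational $s$. For a path on $[s,T]$, let $\Gamma(\bx)$ list $\bx_T$ and the $\xi_{g,I}(\bx)$ with rational $I\subset[s,T]$. Suppose that $\bx$ stays in $O$ and that $\by$ is any path with $\Gamma(\by)=\Gamma(\bx)$. Then $S(\by_t)=S(\bx_t)$ for almost every $t$. The set $\{t:\by_t=\bx_t\}$ is closed and contains $T$. It is also relatively open, by local injectivity of $S$ and continuity of the paths. Hence $\by=\bx$.

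Injective Borel images of Borel sets are Borel \cite[Theorem 15.1]{ke}. It follows that $E_s\cap\{\bx_s\in B\}\in\mathscr G$ for every Borel $B\subset\mR^{2n}$. By Lemma \ref{flow} and the Markov property, almost surely on $A$,
$$
\int_B\Big(\int_{E_s}G_s(x)G_s(x')\,\bQ_{s,\bz}(\dif\bx)\Big)\rho_s(\dif\bz)=0\quad\text{for all }B.
$$
The inner integral is positive on $O_s$, and the claim follows.
\end{proof}

\section{Counterexamples for the Kushner-Stratonovich equation}\label{secex}

We show that neither the separation of pairs nor the infinite activity can be removed. The first example makes the condition in Theorem \ref{crit}(i) exact for analytic sensors.

\begin{theorem}\label{nec}
Let $\nu=0$, and let $h$ be bounded and real analytic. The conclusion of Theorem \ref{crit}(i) holds for all signals and all priors if and only if $h$ locally separates pairs.
\end{theorem}
\begin{proof}
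Only necessity remains to be proved. Suppose that $S_h$ is not locally injective at $\bz=(z,z')$ with $z\ne z'$. Then $(\bz,\bz)$ lies in the closure of the semianalytic set $\{(\bx,\by):S_h(\bx)=S_h(\by),\ \bx\ne\by\}$. The curve selection lemma \cite{lo} gives an analytic arc in this set tending to $(\bz,\bz)$. After a linear change of parameter, we obtain analytic paths $x,x',y,y'$ on $[0,T]$ with
\begin{equation}\label{four}
h(x_t)+h(x'_t)=h(y_t)+h(y'_t),\qquad x_T=y_T=z,\quad x'_T=y'_T=z'.
\end{equation}
By shortening the arc, we may assume that the primed paths never meet the unprimed ones, and that each of $x-y$ and $x'-y'$ either vanishes identically or has no zero in $[0,T)$. By symmetry, assume $x\not\equiv y$.

Let $\gamma_i$ be the distinct paths among the four, and let $\delta(t)>0$ be their least mutual distance at time $t<T$. Take a smooth function $\phi$ supported in the ball of radius $1/2$, with $\phi(0)=1$. Put $\sigma_1=0$, $b_1(T,\cdot)=0$ and
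$$
b_1(t,\xi)=\sum_i\dot\gamma_i(t)\,\phi\Big(\frac{\xi-\gamma_i(t)}{\delta(t)}\Big),\qquad t<T .
$$
This drift is bounded, and it is Lipschitz in $\xi$ locally uniformly in $t<T$. So Assumption 1 holds, and the $\gamma_i$ are trajectories. Take
$$
\pi^1_0=p\,\delta_{x_0}+(1-p)\delta_{y'_0},\qquad\pi^2_0=\tfrac12(\delta_{y_0}+\delta_{x'_0}).
$$
At time $T$ both filters are carried by $\{z,z'\}$. They are equal if and only if
$$
\frac p{1-p}=\frac{\Lambda_T(y)\Lambda_T(y')}{\Lambda_T(x)\Lambda_T(x')}.
$$
By (\ref{four}) the stochastic integrals on the right cancel, so the right side is a positive constant. Choosing $p$ accordingly gives $\tP(A)=1$. However, $\rho_0\{(x_0,x'_0)\}=p/2$, and the paths $x,x'$ do not collide. So (\ref{coll}) fails.
\end{proof}

\begin{corollary}
Let $m(n)$ be the least $m$ for which some bounded analytic $h:\mR^n\to\mR^m$ has the equivalent properties of Theorem \ref{nec}. Then $2n\le m(n)\le3n-1$. If $n-1$ is a power of $2$, then $m(n)\ge3n-2$.
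\end{corollary}
\begin{proof}
The arguments are those used for totally skew and totally nonparallel maps \cite{gt,ha}. Invariance of domain gives $m\ge2n$.

For the upper bound, let $P_x(s)=\sum_{i=1}^n(\tanh x_i)s^{i-1}$, and let $h(x)$ list the $3n-1$ coefficients of $P_x$ and $P_x^2$. Then $S_h(x,x')$ determines $P_x+P_{x'}$ and $(P_x-P_{x'})^2$. Hence it determines the unordered pair $\{x,x'\}$.

For the last bound, divide $\{(e,-e):|e|=1\}\times\mR^{2n}$ by the exchange of the two components in both factors. The result is a vector bundle $E$ over $\mR P^{n-1}$, the sum of $n$ trivial and $n$ tautological line bundles. Its total Stiefel-Whitney class is $(1+a)^n$, where $a$ generates the mod $2$ cohomology. By local injectivity and compactness, for small $\delta$ the formula
$$
(\bz,v)\mapsto S_h(\bz+\delta v)-S_h(\bz-\delta v)
$$
defines a map from the sphere bundle of $E$ to $\mR^m\setminus\{0\}$, odd in $v$. So the tautological class $t$ of the projective bundle of $E$ satisfies $t^m=0$. Integration along the fibre sends $t^{2n-1+i}$ to the term of degree $i$ in $(1+a)^{-n}$. If $n-1$ is a power of $2$, then $(1+a)^{-n}=(1+a)^{-1}(1+a^{n-1})^{-1}$, whose term of degree $n-2$ is nonzero. Thus $t^{3n-3}\ne0$ and $m\ge3n-2$.
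\end{proof}

The second example concerns the activity of the jumps. It applies however informative the marks are.

\begin{theorem}\label{finite}
Let $n\ge2$, $h=0$ and $\nu(\mU_0)<\infty$. Suppose that $V=\int(1-\lambda(\cdot,u))\nu(\dif u)$ belongs to $C_b^\infty$. For every $\tau\in(0,T]$ there are a uniformly elliptic signal and mutually singular priors with
$$
\tP(A)\ge e^{-\tau\nu(\mU_0)} .
$$
The coefficient $\sigma_1$ depends only on $t$ and is H\"older continuous of every order less than $1$. The drift is continuous and bounded, together with all its derivatives in $x$.
\end{theorem}
\begin{proof}
Call a function {\it regular} if it and all its $x$-derivatives are bounded and continuous on $[0,T]\times\mR^n$.

{\bf Step 1.} We recall a construction of Pli\'s type (cf. \cite{pl,dp}). It yields regular $u,\beta,c$ with $u(\tau,\cdot)=0$ and
\begin{equation}\label{plis}
\partial_tu=\sum_ia_i(t)\partial_i^2u+\beta\cdot\nabla u+cu .
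\end{equation}

Put $\tau_j=1/(j\log^2j)$ and $t_j=\tau-\sum_{i\ge j}\tau_i$ for $j\ge j_0$, where $j_0$ is large. Let $i(j)\in\{1,2\}$ have the parity of $j$, and let $e_j(x)=\cos(j^2x_{i(j)})$. On $[t_j,t_{j+1}]$ write $s=(t-t_j)/\tau_j$, and set $a_{i(j)}=1+20\chi(s)/j$. Here $\chi\ge0$ is smooth, supported in $(1/3,2/3)$, symmetric about $1/2$, and has integral $1$. In all other cases set $a_i=1$. For each $\alpha<1$ the sequence $j^{-1}\tau_j^{-\alpha}$ is bounded, so the $a_i$ are $\alpha$-H\"older.

Define $A_j>0$ by $A_j'=-j^4a_{i(j)}A_j$, with $A_{j_0}(t_{j_0})=1$ and with $A_{j+1}=A_j$ at the midpoint of $[t_j,t_{j+1}]$. On this interval,
$$
\frac{\dif}{\dif s}\log\frac{A_{j+1}}{A_j}=\tau_j\big(20j^3\chi(s)-(j+1)^4+j^4\big).
$$
Since $(j+1)^4-j^4\le5j^3$, we get $A_{j+1}\le e^{-j}A_j$ for $s\le1/3$ and $A_j\le e^{-j}A_{j+1}$ for $s\ge2/3$. The maximum of $A_j$ and $A_{j+1}$ decays at rate at least $j^4$. Hence $A_{j+1}(t_{j+1})\le e^{-j^4\tau_j}A_j(t_j)$.

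Take a smooth $\omega:[0,1]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/4,1]$. On $[t_j,t_{j+1}]$ put
$$
u=\omega(1-s)A_je_j+\omega(s)A_{j+1}e_{j+1}.
$$
Put $u=A_{j_0}e_{j_0}$ for $t\le t_{j_0}$ and $u=0$ for $t\ge\tau$. Then $u$ is regular. The residual $f=\partial_tu-\sum_ia_i\partial_i^2u$ vanishes except when $0<s<1/4$ or $3/4<s<1$.

For $s\le1/3$, both $u/A_j-e_j$ and $f/A_j$, and each of their $x$-derivatives, are bounded by $e^{-j}$ times a polynomial in $j$. The same holds for $s\ge2/3$ with $A_{j+1},e_{j+1}$ in place of $A_j,e_j$. Also $e_j^2+|\nabla e_j|^2\ge1$. Define
$$
(c,\beta)=\frac{f\,(u,\nabla u)}{u^2+|\nabla u|^2}
$$
for these values of $s$, and $(c,\beta)=0$ elsewhere. These functions are regular, and (\ref{plis}) holds.

{\bf Step 2.} We turn $u$ into a difference of unnormalized filters. The function $v=u/\prod_i\cosh x_i$ decays exponentially, together with its derivatives. It solves $\partial_tv=\mathcal A_t^*v+\tilde cv$, where $\mathcal A_t=\sum_ia_i\partial_i^2+\tilde\beta\cdot\nabla$ and $\tilde\beta,\tilde c$ are regular. Let $\psi$ solve
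$$
(\partial_t+\mathcal A_t+\tilde c-V)\psi=0,\qquad\psi(T,\cdot)=1 .
$$
By the Feynman-Kac formula, $\psi$ is regular and bounded away from zero. Define the signal by
$$
\sigma_1=\operatorname{diag}(\sqrt{2a_i}),\qquad b_1^i=\tilde\beta^i+2a_i\partial_i\log\psi .
$$
Then, for smooth $F$,
$$
(\partial_t+\mathcal A_t+\tilde c)(\psi F)=\psi\,(\partial_t+\cL_t+V)F .
$$
Take $\phi\in C_c^\infty$ and
$$
F(t,z)=\int\phi(x_\tau)\exp\Big\{\int_t^\tau V(x_s)\dif s\Big\}Q_{t,z}(\dif x).
$$
For this $F$ the right side of the identity vanishes, so $\int v\psi F\,\dif z$ is constant on $[0,\tau]$. It is zero at $\tau$, and therefore at $0$.

The function $(v\psi)(0,\cdot)$ is integrable and changes sign. Let $\pi^1_0,\pi^2_0$ have densities proportional to its positive and negative parts. On the event that $N$ has no atom in $[0,\tau]$, we have $\Lambda_\tau(x)=\exp\int_0^\tau V(x_s)\dif s$, so $\mu^i_\tau(\phi)=\pi^i_0(F(0,\cdot))$. Hence $\mu^1_\tau$ and $\mu^2_\tau$ are proportional on this event. Its probability is $e^{-\tau\nu(\mU_0)}$, and Lemma \ref{flow} completes the proof.
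\end{proof}

\begin{corollary}
Let $n\ge2$, $h=0$ and $\mU_0=\{1,\dots,2n\}\times(0,1/2)$. Let $\nu$ be the product of counting measure and a measure $\nu_0$ with $\int\theta^2\nu_0(\dif\theta)<\infty$. Put $\lambda(x,(i,\theta))=1-\theta g_i(x)$, where $g_1,\dots,g_{2n}$ are the functions $(2+\cos x_j)/4$ and $(2+\sin x_j)/4$. Then $\tP(A)=0$ for every uniformly elliptic signal and every pair of distinct priors if and only if $\nu_0$ has infinite mass.
\end{corollary}
\begin{proof}
If $\nu_0$ is finite, apply Theorem \ref{finite}. Otherwise $\nu_0$ gives infinite mass to every interval $(0,\delta)$, so each $g_i$ is a jump sensor. The matrix $DS$ is invertible at $(x,x+(\pi/2,\dots,\pi/2))$ for every $x$, and Theorem \ref{crit}(ii)(b) applies.
\end{proof}

\begin{remark}
The exceptional null sets above depend on the pair of priors. We have no quantitative bound for purely discontinuous observations. The signal constructed for Theorem \ref{nec} is degenerate, and we do not know whether a smooth injective sensor already excludes coalescence for every uniformly elliptic signal.
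\end{remark}

\begin{thebibliography}{99}

\bibitem{az} R. Atar and O. Zeitouni: Lyapunov exponents for finite state nonlinear filtering, {\it SIAM J. Control Optim.}, 35 (1997), 36--55.

\bibitem{br} V. Barbu and M. R\"ockner: Backward uniqueness of stochastic parabolic like equations driven by Gaussian multiplicative noise, arXiv:1409.3692.

\bibitem{ba} R. F. Bass: {\it Diffusions and Elliptic Operators}, Springer, 1998.

\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg: On an extremal problem for polynomials in $n$ variables, {\it Math. USSR Izv.}, 7 (1973), 345--356.

\bibitem{bn} Z. Brze\'zniak and M. Neklyudov: Backward uniqueness and the existence of the spectral limit for some parabolic SPDEs, arXiv:0806.0616.

\bibitem{cdp} D. Casagrande, D. Del Santo and M. Prizzi: Conditional stability for backward parabolic operators with Osgood continuous coefficients, arXiv:1902.08573.

\bibitem{cp} D. Crisan and E. Pardoux: Uniqueness of the solution of the filtering equations in spaces of measures, arXiv:2411.11125.

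\bibitem{dp} D. Del Santo and M. Prizzi: Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, {\it J. Math. Pures Appl.}, 84 (2005), 471--491.

\bibitem{gt} M. Ghomi and S. Tabachnikov: Totally skew embeddings of manifolds, {\it Math. Z.}, 258 (2008), 499--512.

\bibitem{vh} R. van Handel: Observability and nonlinear filtering, {\it Probab. Theory Related Fields}, 145 (2009), 35--74.

\bibitem{ha} M. Harrison: Introducing totally nonparallel immersions, {\it Adv. Math.}, 374 (2020).

\bibitem{km} S. Karlin and J. McGregor: Coincidence probabilities, {\it Pacific J. Math.}, 9 (1959), 1141--1164.

\bibitem{ke} A. S. Kechris: {\it Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{ku} H. Kunita: {\it Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{ko} T. G. Kurtz and D. L. Ocone: Unique characterization of conditional distributions in nonlinear filtering, {\it Ann. Probab.}, 16 (1988), 80--107.

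\bibitem{lp} G. Last and M. Penrose: {\it Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{lo} S. \L ojasiewicz: {\it Ensembles semi-analytiques}, IH\'ES notes, 1965.

\bibitem{lu} Q. L\"u: Carleman estimate for stochastic parabolic equations and inverse stochastic parabolic problems, arXiv:1107.5774.

\bibitem{lh} V. M. Lucic and A. J. Heunis: On uniqueness of solutions for the stochastic differential equations of nonlinear filtering, {\it Ann. Appl. Probab.}, 11 (2001), 182--209.

\bibitem{mi} K. Miller: Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, {\it Arch. Rational Mech. Anal.}, 54 (1974), 105--117.

\bibitem{nu} D. Nualart: {\it The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{pl} A. Pli\'s: On non-uniqueness in Cauchy problem for an elliptic second order differential equation, {\it Bull. Acad. Polon. Sci.}, 11 (1963), 95--100.

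\bibitem{q1} H. Qiao: Uniqueness for measure-valued equations of nonlinear filtering for stochastic dynamical systems with L\'evy noises, arXiv:1707.07822.

\bibitem{q2} H. Qiao: Nonlinear filtering of stochastic differential equations with correlated L\'evy noises, arXiv:1907.06779.

\bibitem{sv} D. W. Stroock and S. R. S. Varadhan: {\it Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{wy} Y. Wu and P. Yang: Optimal estimation of Gaussian mixtures via denoised method of moments, {\it Ann. Statist.}, 48 (2020), 1981--2007.

\end{thebibliography}

\end{document}
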